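# Decay Exponents of Prescribed Performance Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—The long-time behavior of the prescribed performance primal–dual algorithm of Gkesoulis, Psillakis, Karras, Bechlioulis, and Valavanis is determined. Its performance functions level off at positive values, yet its errors go on to zero at a speed that the designer has not specified. Under strong convexity and Slater's condition alone, the distance to the Karush–Kuhn–Tucker set is shown to have a decay exponent along every solution. The exponents that occur are exactly $\{1/4\}\cup[1/2,1]\cup\{\infty\}$, the last corresponding to exponential decay. The exponent $1/4$ occurs precisely when a weakly active constraint has ever carried a positive multiplier. The optimizer is then approached along a maximum-margin direction, with an explicit constant. Every trajectory has finite length, and the multipliers converge even when they are not unique. On the benchmark of the original paper, the exponent is one.

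## I. Introduction

For strongly convex programs, augmented primal–dual dynamics converge exponentially under rank conditions on the constraints [2], [3]. Fischer–Burmeister multiplier feedback does so under a weaker condition for affine constraints [4], and inertial dynamics give $O(t^{-2})$ residuals without strong convexity [5]. These methods, however, do not keep the optimality errors below bounds chosen in advance.

Such bounds are enforced by the first-order algorithm of [1], which also converges to the exact optimizer although its bounds have positive limits. That convergence is obtained from Barbalat's lemma. It comes with no rate, and it covers the multipliers only when they are unique. Since the multiplier damping in [1] vanishes to higher order at every solution, linearization does not supply a rate either.

The damping is multiplicative, as in the exponential multiplier method [6]. Entropic methods are known to be geometric along sharp directions and of order $1/t$ at degenerate boundary points [7]. Slow–fast alternatives and lists of all decay rates are available for semilinear parabolic equations [8], and asymptotic profiles for homogeneous gradient flows [9]. These works suggest several of the tools used below. They do not cover [1], where a violated constraint acts on a fast time scale, a satisfied one acts on a slow time scale, and the same constraint may keep switching between the two.

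This paper asks how fast the algorithm of [1] converges once its performance functions have leveled off. No assumption is added to those of [1]. In particular, neither independent constraint gradients nor strict complementarity is required. The contributions are as follows.

- Every solution is shown to converge at least as fast as $t^{-1/4}$ and to have finite length. The multipliers converge, and the support of their limit is identified.
- The solutions attaining the rate $t^{-1/4}$ are characterized. Their leading term is computed from a hard-margin quadratic program.
- Every other solution is shown to converge exponentially or with an exponent in $[1/2,1]$, expressed through a cone-constrained eigenvalue and an inactive slack. Every exponent in this interval occurs.

Sections II–III recall the problem and the algorithm. Sections IV–VI prove the results, and Section VII works out two examples.

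*Notation:* Norms are Euclidean, $\odot$ is the componentwise product, and $\mathbf 1$ is the vector of ones. The subvector of $a$ indexed by a set $P$ is $a_P$, and empty index sets contribute nothing. Positive constants $c,C$ may depend on the solution and may change between lines. The relation $a\asymp a'$ means $ca'\le a\le Ca'$. Estimates along a solution hold for all sufficiently large times, and almost everywhere when a Lipschitz function is differentiated.

## II. Problem formulation

Consider
$$
\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad g_i(x)\le0,\quad i=1,\dots,m. \tag{1}
$$

**Assumption 1.** The data $f,g_i$ are $C^2$ and convex, and $\nabla^2f\succeq\mu I_n$ on $\mathbb R^n$ for some $\mu>0$.

**Assumption 2.** There are $x_s\in\mathbb R^n$ and $\delta>0$ with $g_i(x_s)\le-\delta$ for all $i$.

Let $x^\star$ be the optimizer, $J_g$ the Jacobian of $g$, and $\mathcal L(x,\lambda):=f(x)+\lambda^\top g(x)$. The optimal multipliers form a nonempty polyhedron $\mathcal M^\star$, and the Karush–Kuhn–Tucker (KKT) set is $\mathcal K:=\{x^\star\}\times\mathcal M^\star$. For $\lambda\ge0$, define
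$$
r:=\nabla_x\mathcal L(x,\lambda),\qquad g_i^+:=\max\{g_i(x),0\},\qquad s_i:=\max\{-g_i(x),0\},
$$
$$
C_-:=\sum_i\lambda_is_i,\qquad S:=\sum_i\lambda_is_i^2,\qquad h:=x-x^\star,\qquad d:=\operatorname{dist}((x,\lambda),\mathcal K).
$$
Constraint $i$ is *inactive* if $\gamma_i:=-g_i(x^\star)>0$. It is *strongly active* if $\lambda_i^\star>0$ for some $\lambda^\star\in\mathcal M^\star$, and *weakly active* if it is neither.

The quantity to be determined is the *decay exponent*
$$
\alpha:=\lim_{t\to\infty}\frac{-\log d(t)}{\log t}, \tag{2}
$$
with $-\log0:=\infty$. Existence of this limit is part of the question.

## III. Primal–dual algorithm

The performance functions $\rho_{1,j},\rho_{2,i},\rho_S$ are $C^1$ and nonincreasing, with bounded derivatives and positive limits. An initial state is admissible if $\lambda(0)\ge0$ and
$$
|r_j|<\rho_{1,j},\qquad g_i^+<\rho_{2,i},\qquad S<\rho_S \tag{3}
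$$
hold at $t=0$. Put
$$
\varphi_1(u):=\frac{\operatorname{atanh}u}{u(1-u^2)},\qquad \varphi_2(u):=\frac{-\log(1-u)}{u(1-u)},\qquad \varphi_1(0)=\varphi_2(0):=1 .
$$
With gains $k_1,k_\lambda>0$, the algorithm [1, Eq. (8)] can be written as
$$
\dot x=-Kr,\qquad \dot\lambda=\Gamma g^+-\omega\,\lambda\odot s, \tag{4}
$$
where $K,\Gamma$ are diagonal and
$$
K_{jj}:=\frac{k_1\varphi_1(r_j/\rho_{1,j})}{\rho_{1,j}^2},\qquad
\Gamma_{ii}:=\frac{k_\lambda\varphi_2(g_i^+/\rho_{2,i})}{\rho_{2,i}^2},\qquad
\omega:=\frac{2k_1\varphi_2(S/\rho_S)}{\rho_S^2}\,S .
$$

Three results of [1] are used. First, by [1, Thm. 1], every admissible initial state has a unique global solution. It is bounded, satisfies $\lambda\ge0$ and (3) at all times, and $r,g^+,C_-,S,d\to0$. Hence $K$ and $\Gamma$ have positive definite limits $K_\infty$ and $\Gamma_\infty$, and
$$
\omega=(b+o(1))S,\qquad b:=2k_1/\rho_S(\infty)^2 . \tag{5}
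$$

Second, let $H_{\mathcal L}:=\nabla_x^2\mathcal L(x,\lambda)\succeq\mu I_n$ and
$$
V:=\frac12\sum_j\operatorname{atanh}^2\frac{r_j}{\rho_{1,j}}+\frac{k_\lambda}{2k_1}\sum_i\log^2\Big(1-\frac{g_i^+}{\rho_{2,i}}\Big)+\frac12\log^2\Big(1-\frac S{\rho_S}\Big).
$$
In the present notation, [1, Eq. (13)] reads
$$
\begin{aligned}
k_1\dot V={}&-\dot x^\top H_{\mathcal L}\dot x-\frac{\omega^2}2\sum_i\lambda_is_i^3\\
&+\sum_j\frac{|\dot\rho_{1,j}|}{\rho_{1,j}}K_{jj}r_j^2+\sum_i\frac{|\dot\rho_{2,i}|}{\rho_{2,i}}\Gamma_{ii}(g_i^+)^2+\frac{|\dot\rho_S|}{2\rho_S}\,\omega S .
\end{aligned}
$$
Here $V\asymp\|r\|^2+\|g^+\|^2+S^2$, and the derivatives of the performance functions are integrable. Gronwall's inequality therefore gives
$$
V(t_2)\le CV(t_1),\qquad t_2\ge t_1 . \tag{6}
$$

Third, by [1, Eq. (14)], all $x\in\mathbb R^n$, $\lambda\ge0$, and $\lambda^\star\in\mathcal M^\star$ satisfy
$$
\mu\|h\|^2\le r(x,\lambda)^\top h+(\lambda^\star-\lambda)^\top g(x). \tag{7}
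$$

Call constraint $i$ *engaged* if $\lambda_i(0)>0$ or if $g_i(x(t))>0$ at some time. By (4),
$$
\lambda_i(t)\ge\lambda_i(t_0)\exp\Big(-\int_{t_0}^t\omega s_i\Big),\qquad t\ge t_0 . \tag{8}
$$
An engaged multiplier is thus positive from some time on, while the other multipliers vanish identically. Let $P$, $W$, and $N$ be the sets of engaged constraints that are strongly active, weakly active, and inactive, respectively. If all entries of $\lambda(0)$ are positive, these sets depend only on problem (1).

## IV. Convergence analysis

The first result separates fast from slow solutions and gives a rate valid for both.

**Theorem 1.** Under Assumptions 1–2, each solution of (4) with an admissible initial state is of exactly one of the following types.

1. *Fast:* $d(t)=O(e^{-ct})$ and $\int_0^\infty\omega<\infty$.
2. *Slow:* $S(t)\ge c/t$, so that $\int_0^\infty\omega=\infty$, and
$$
\|r\|+\|g^+\|\le C\,S\,C_- . \tag{9}
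$$

In both cases,
$$
d=O(t^{-1/4}),\qquad S=O(t^{-3/4}),\qquad \|r\|+\|g^+\|+\|\dot x\|+\|\dot\lambda\|=O(t^{-9/8}). \tag{10}
$$
The trajectory has finite length, and $\lambda(t)$ converges to some $\lambda^\infty\in\mathcal M^\star$ with support $P$. If $W\cup N\ne\emptyset$, the solution is slow.

*Proof:* *Elementary estimates.* The solution is bounded, $C_-$ is locally Lipschitz and vanishes on $\mathcal K$, and $s_k\to\gamma_k>0$ for $k\in N$. With Cauchy–Schwarz, this gives
$$
S\le C\,C_-,\qquad C_-\le Cd,\qquad C_-^2\le CS,\qquad \|\lambda_N\|\le CS . \tag{11}
$$

*Error bound.* The estimate in this step is of the type established in [11]; a direct proof is included. Set $\varrho:=\|r\|+\|g^+\|+\sum_i\min\{\lambda_i,s_i\}$. By Hoffman's theorem [12], the distance to a nonempty polyhedron is at most a constant times the violation of its defining linear system. Applied to $\mathcal M^\star$, it yields
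$$
d\le C(\|h\|+\|r\|+\|\lambda_N\|)\le C(\|h\|+\varrho). \tag{12}
$$
Let $\lambda^\star$ be the optimal multiplier nearest to $\lambda$, and let $\tilde\lambda$ be $\lambda$ with its entries in $N$ set to zero. Then $\|r(x,\tilde\lambda)\|\le C\varrho$. For an active constraint, $s_i\le Cd$, so
$$
(\lambda_i^\star-\lambda_i)g_i(x)\le d\,g_i^++\min\{d\,s_i,\lambda_is_i\}\le Cd\varrho .
$$
Inequality (7) at $(x,\tilde\lambda)$ gives $\|h\|^2\le Cd\varrho$. Together with (12) and $\min\{\lambda_i,s_i\}^3\le S$, this proves
$$
d\le C\varrho\le C(\|r\|+\|g^+\|+S^{1/3}). \tag{13}
$$

*Residual energy.* Set $v:=\Gamma_\infty g^+$ and $\psi:=S\,C_-$. Then
$$
\dot x=-K_\infty r+o(\|r\|),\qquad \dot\lambda=v+o(\|v\|)+O(\psi),\qquad \dot r=H_{\mathcal L}\dot x+J_g^\top\dot\lambda .
$$
In the derivative of $E_0:=\frac12r^\top K_\infty r+\frac12v^\top g^+$, the two terms $\pm r^\top K_\infty J_g^\top v$ cancel. Thus
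$$
\dot E_0\le-c\|r\|^2+o(\|v\|^2)+C\psi^2 .
$$
If $v_i>0$, convexity gives $\nabla g_i(x)^\top(x-x_s)\ge g_i(x)-g_i(x_s)\ge\delta$. Since $v\ge0$ and $x$ is bounded, $\|J_g^\top v\|\ge c\|v\|$. Both $\dot v$ and $\frac d{dt}J_g$ are $O(\|r\|)$, so Young's inequality gives
$$
\frac d{dt}\,r^\top J_g^\top v\ge c\|v\|^2-C(\|r\|^2+\psi^2).
$$
A cross term is now added, in the manner of [2]. For small $\epsilon>0$, the function $E:=E_0-\epsilon\,r^\top J_g^\top v$ satisfies
$$
E\asymp\|r\|^2+\|g^+\|^2,\qquad \dot E\le-c_1E+c_2\psi^2 \tag{14}
$$
with constants $c_1,c_2>0$.

*The alternative.* Since $g_i^+s_i=0$, differentiation and (11) give
$$
|\dot C_-|\le C(\psi+\|r\|),\qquad |\dot S|\le C(S^2+\|r\|C_-). \tag{15}
$$
Using $C_-^2\le CS$, it follows that $|\dot\psi|\le CS(\psi+\|r\|)$. Hence $\frac d{dt}\psi^2=o(1)(E+\psi^2)$. Set $Y:=E-(4c_2/c_1)\psi^2$. For $t$ beyond some $t_0$,
$$
\dot Y\le-\tfrac{c_1}2E+2c_2\psi^2=-\tfrac{c_1}2Y .
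$$
If $Y>0$ throughout $[t_0,\infty)$, then (14) gives $\dot E\le-\frac34c_1E$. Also $S^2\le C\psi\le C\sqrt E$. By (5) and (13), the solution is fast.

Otherwise $Y\le0$ from some time $t_1$ on, which is (9). Then (15) gives $|\dot S|\le CS^2$. If $S(t_1)=0$, both $S$ and $E$ vanish from $t_1$ on, and the solution is fast. If $S(t_1)>0$, then $S$ stays positive and $1/S$ has a bounded derivative, so the solution is slow.

For a fast solution, all quantities in (10) decay exponentially. By (8), each engaged multiplier has a positive limit. Thus $W\cup N=\emptyset$, and all claims hold. The rest of the proof concerns slow solutions.

*Lagrangian gap.* By (9), $V\asymp S^2$, so (6) becomes
$$
S(t_2)\le CS(t_1),\qquad t_2\ge t_1 . \tag{16}
$$
Let $\Delta:=f(x^\star)-\mathcal L(x,\lambda)$. By (4) and (9),
$$
\dot\Delta=r^\top Kr-(g^+)^\top\Gamma g^+-\omega S=-(1+o(1))\,\omega S . \tag{17}
$$
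Taylor's formula for $\mathcal L(\cdot,\lambda)$ at $x$ gives
$$
\Delta=\tfrac12h^\top\tilde Hh-r^\top h+\sum_{k\in N}\gamma_k\lambda_k\le C(d^2+S), \tag{18}
$$
where $\tilde H$ is its Hessian at a point between $x$ and $x^\star$. Thus $\Delta$ is eventually positive and decreases to zero.

By (9) and (13), $d\le CS^{1/3}$, so $\Delta\le CS^{2/3}$. Equation (17) now gives $\dot\Delta\le-c\Delta^3$, and hence $\Delta=O(t^{-1/2})$. Moreover, (16) and (17) imply
$$
tS(t)^2\le C\int_{t/2}^tS^2\le C\Delta(t/2). \tag{19}
$$
Therefore $S=O(t^{-3/4})$ and $d=O(t^{-1/4})$. By (4), (9), and (11), the remaining quantities in (10) are $O(S^{3/2})=O(t^{-9/8})$. The velocities are integrable, so the length is finite and $\lambda$ converges.

*Support of the limit.* The support of $\lambda^\infty$ is contained in $P$ by definition. Conversely, let $i\in P$ and choose $\lambda^\star\in\mathcal M^\star$ with $\lambda_i^\star>0$. The function $(\lambda^\star-\lambda^\infty)^\top g$ and its gradient vanish at $x^\star$, so it is $O(\|h\|^2)$. Since $s=g^+-g$ and eventually $\lambda^\infty\le2\lambda$,
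$$
\lambda_i^\star s_i\le(\lambda^\star)^\top s\le2C_-+C(\|g^+\|+\|h\|^2)\le CS^{1/2}.
$$
Thus $\omega s_i=O(S^{3/2})$ is integrable, and (8) gives $\lambda_i^\infty>0$. ∎

**Remark 1.** A single violation of a constraint that is not strongly active, however small and brief, excludes exponential convergence of $d$. Indeed, it forces $d\ge cS\ge c/t$.

## V. Maximum-margin approach to the optimizer

Let $H:=\nabla_x^2\mathcal L(x^\star,\lambda^\infty)$. Let $A$ and $B$ have the rows $\nabla g_i(x^\star)^\top$ for $i\in P$ and $i\in W$, respectively. Since $\lambda\to\lambda^\infty$,
$$
r=Hh+A^\top(\lambda_P-\lambda_P^\infty)+B^\top\lambda_W+O(\|\lambda_N\|)+o(\|h\|). \tag{20}
$$
A slow solution is studied in the time variable $\tau(t):=\int_0^t\omega$, which is eventually strictly increasing and tends to infinity. With a prime denoting $d/d\tau$, (4) and (9) give
$$
\lambda'=\ell-\lambda\odot s,\qquad \ell:=\Gamma g^+/\omega\ge0,\qquad \ell\odot s=0,\qquad \|\ell\|\le C\,C_- . \tag{21}
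$$
The following theorem gives the leading term when a weakly active constraint is engaged.

**Theorem 2.** Under the hypotheses of Theorem 1, suppose that $W\neq\emptyset$. Then the program
$$
\kappa:=\min\{w^\top Hw:\ Aw=0,\ Bw\le-\mathbf 1\} \tag{22}
$$
has a unique minimizer $w\ne0$, and
$$
\lim_{t\to\infty}t^{1/4}\big(x(t)-x^\star\big)=\Big(\frac{\rho_S(\infty)^2}{8k_1\kappa}\Big)^{1/4}w . \tag{23}
$$
In particular, $d\asymp t^{-1/4}$.

*Proof:* *The margin problem.* If (22) were infeasible, Farkas' lemma would give vectors $z$ and $y\ge0$, $y\ne0$, with $A^\top z+B^\top y=0$. Adding a small positive multiple of $(z,y)$ to $(\lambda_P^\infty,\lambda_W^\infty)$ would produce an optimal multiplier with a positive entry in $W$. This is impossible, so $w$ exists, is unique, and is nonzero.

Let the columns of $Z$ be a basis of $\ker A$, and set
$$
G:=Z(Z^\top HZ)^{-1}Z^\top,\qquad M:=BGB^\top,\qquad \Phi(y):=\tfrac12y^\top My-\mathbf 1^\top y .
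$$
Then $GA^\top=0$, $GHG=G$, and $GH$ is a projection onto $\ker A$. The KKT conditions of (22) provide $y^\star\ge0$ with
$$
w=-GB^\top y^\star,\qquad My^\star\ge\mathbf 1,\qquad (y^\star)^\top(My^\star-\mathbf 1)=0 .
$$
Consequently $\Phi(y^\star)=-\kappa/2$, and every $y\ge0$ satisfies
$$
\Phi(y)-\Phi(y^\star)\ge\tfrac12(y-y^\star)^\top M(y-y^\star)=\tfrac12\|H^{1/2}(GB^\top y+w)\|^2 . \tag{24}
$$

*Rescaled dynamics.* The solution is slow by Theorem 1. By (17), $\Delta'=-(1+o(1))S\le-c\Delta^{3/2}$, so $\Delta=O(\tau^{-2})$. Integration over $[\tau/2,\tau]$ and (16) give $S=O(\tau^{-3})$. It follows that
$$
d=O(\tau^{-1}),\qquad \|s_P\|=O(\tau^{-3/2}),\qquad \|r\|+\|g^+\|+\|\lambda_N\|=O(\tau^{-3}).
$$
Optimal multipliers vanish on $W$, so $u:=\tau h$ and $y:=\tau\lambda_W$ are bounded. Expanding the active constraints gives $Au\to0$ and $\tau s_W=-Bu+o(1)$. Multiplying (20) by $\tau G$ then yields
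$$
u=-GB^\top y+o(1),\qquad \tau s_W-\mathbf 1=\nabla\Phi(y)+o(1). \tag{25}
$$
With $\theta:=\log\tau$ and $a_j:=\tau^2\ell_j\ge0$, (21) becomes
$$
\frac{dy_j}{d\theta}=-y_j\big(\partial_j\Phi(y)+o(1)\big)+a_j,\qquad j\in W .
$$
No smallness of $a_j$ is needed. Whenever $a_j>0$, one has $s_j=0$, and then $\partial_j\Phi\le-1/2$ by (25). Hence
$$
\frac{d\Phi}{d\theta}\le-\sum_jy_j(\partial_j\Phi)^2-\frac12\sum_ja_j+o(1). \tag{26}
$$

*Convergence of the direction.* A point $y\ge0$ at which the first sum in (26) vanishes minimizes the convex function $\Phi$ on the coordinate subspace of its support. Thus $\Phi$ takes only finitely many values at such points. On a compact part of any other level set, that sum has a positive minimum. By (26), such a level cannot be crossed upward at arbitrarily late times. It follows that $\Phi(y)$ converges. This is the finite-critical-value argument used for perturbed gradient flows [14].

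To identify the limit, take Volterra's function [13]
$$
\Psi(y):=\sum_{j\in W}(y_j-y_j^\star\log y_j).
$$
It is bounded below, and it is finite along the solution because the constraints in $W$ are engaged. By convexity of $\Phi$,
$$
\frac{d\Psi}{d\theta}\le-(y-y^\star)^\top\nabla\Phi(y)+\sum_ja_j+o(1)\le\Phi(y^\star)-\Phi(y)+\sum_ja_j+o(1).
$$
Adding twice (26) removes the terms $a_j$:
$$
\frac d{d\theta}(\Psi+2\Phi)\le\Phi(y^\star)-\Phi(y)+o(1).
$$
Since $\Psi+2\Phi$ is bounded below, the limit of $\Phi(y)$ is $\Phi(y^\star)$. By (24) and (25), $u\to w$ and $y^\top My\to\kappa$. The definition of $\Phi$ then gives $\mathbf 1^\top y\to\kappa$.

*Return to the original time.* Set $\phi:=\tau^3S/\kappa$. Since $\tau s_W\to-Bw\ge\mathbf 1$ and $\tau^3S\ge\sum_{j\in W}y_j(\tau s_j)^2$, one has $\liminf\phi\ge1$. By (18), $\tau^2\Delta\to\kappa/2$. Integrating $\Delta'=-(1+o(1))S$ therefore gives
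$$
\int_\tau^\infty(\phi(\sigma)-1)\,\sigma^{-3}\,d\sigma=o(\tau^{-2}).
$$
The negative part of $\phi-1$ tends to zero, so the same estimate holds for $|\phi-1|$. Eventually $|1/\phi-1|\le2|\phi-1|$, and hence
$$
\int_\tau^{2\tau}|1/\phi(\sigma)-1|\,\sigma^3d\sigma=o(\tau^4).
$$
By (5), $dt/d\tau=(1+o(1))\tau^3/(b\kappa\phi)$. Summation over dyadic intervals gives $t=(1+o(1))\tau^4/(4b\kappa)$. Together with $\tau h\to w$, this is (23). ∎

**Remark 2.** The time needed to reach $\|x-x^\star\|\le\varepsilon$ for good is asymptotic to $\rho_S(\infty)^2\|w\|^4/(8k_1\kappa\varepsilon^4)$. The gain $k_\lambda$ and the functions $\rho_{1,j},\rho_{2,i}$ affect it only through $W$ and $\lambda^\infty$. This is consistent with the deadline guarantee in [1, Rem. 2], where the performance functions are chosen after the tolerance.

## VI. The remaining exponents

Let $\Lambda:=\operatorname{diag}(\lambda_P^\infty)$. Denote by $\Sigma$ the set of $\nu>0$ for which
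$$
\nu Hp=A^\top\Lambda Ap+A^\top z,\qquad Ap\le0,\qquad z\ge0,\qquad z^\top Ap=0 \tag{27}
$$
has a solution with $p\ne0$. This is a cone-constrained eigenvalue problem of the kind studied in [15]. The set $\Sigma$ is finite. Indeed, $\nu$ is an eigenvalue of the pair of quadratic forms $(A^\top\Lambda A,H)$ restricted to $\{u:(Au)_i=0\text{ whenever }z_i>0\}$, and there are finitely many such subspaces.

**Theorem 3.** Under the hypotheses of Theorem 1, suppose that $W=\emptyset$ and that the solution is slow. Then $S\asymp1/t$, and the following hold.

1. If $N=\emptyset$, then $d\asymp t^{-1/2}$.
2. If $N\ne\emptyset$, put $\gamma:=\min_{k\in N}\gamma_k$. The limit (2) exists, and
$$
\alpha=\max\{1/2,\ \nu/\gamma\}\quad\text{for some }\nu\in\{\gamma\}\cup\big(\Sigma\cap(0,\gamma)\big). \tag{28}
$$

*Proof:* *Two-sided estimates.* By (9) and (11), $\|r\|+\|g^+\|=o(d)$. The first inequality in (13) and the positivity of $\lambda_P^\infty$ give
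$$
d\asymp\|s_P\|+\|\lambda_N\|,\qquad S\asymp\|s_P\|^2+\|\lambda_N\|\asymp d^2+\|\lambda_N\| . \tag{29}
$$
Now (18) gives $\Delta\le CS$, so $\dot\Delta\le-c\Delta^2$ and $\Delta=O(1/t)$. By (19) and Theorem 1, $S\asymp1/t$. This proves item 1.

Let $N\ne\emptyset$. For $k\in N$, eventually $(\log\lambda_k)'=-\gamma_k+O(d)$. The error is integrable in $\tau$, because $\omega d=O(t^{-3/2})$. Hence $\|\lambda_N\|\asymp e^{-\gamma\tau}$. Set $p:=-H^{-1}A^\top(\lambda_P-\lambda_P^\infty)$. By (20) and (12),
$$
h=p+o(d)+O(e^{-\gamma\tau}),\qquad d\asymp\|p\|+e^{-\gamma\tau}. \tag{30}
$$

*Limit dynamics.* Fix $\hat\gamma\in(0,\gamma)$, and set $\zeta:=e^{-\hat\gamma\tau}$ and $q:=(p,\zeta)$. On $\operatorname{range}(H^{-1}A^\top)\times\mathbb R$, use the inner product with norm $|q|^2:=p^\top Hp+\zeta^2$. Then $d=O(|q|)$ and $e^{-\gamma\tau}=o(|q|)$. From (11), (21), and (30),
$$
s_P=-Ap+o(|q|),\qquad Hp'=-A^\top\Lambda Ap-A^\top\ell_P+o(|q|),\qquad \|\ell_P\|+|q'|\le C|q| .
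$$
For large integers $k$, the functions $q(k+\cdot)/|q(k)|$ on $[0,1]$ are therefore uniformly Lipschitz, bounded, and bounded away from zero. Any sequence $k\to\infty$ has a subsequence along which they converge uniformly to some $\bar q=(\bar p,\bar\zeta)$, and along which $\ell_P(k+\cdot)/|q(k)|$ converges weakly in $L^2$ to some $z\ge0$. The normalized slacks converge uniformly to $-A\bar p$, so $\ell_P^\top s_P=0$ passes to the limit. Almost everywhere,
$$
H\bar p'=-A^\top\Lambda A\bar p-A^\top z,\qquad \bar\zeta'=-\hat\gamma\bar\zeta,\qquad A\bar p\le0,\qquad z^\top A\bar p=0 . \tag{31}
$$
Also $z^\top A\bar p'=0$ almost everywhere, since the derivative of $(A\bar p)_i$ vanishes almost everywhere on its zero set.

*Rayleigh quotient.* Define the positive definite form $F(q):=p^\top A^\top\Lambda Ap+\hat\gamma\zeta^2$ and the quotient $R(q):=F(q)/|q|^2$. By (31), $\langle\bar q,\bar q'\rangle=-F(\bar q)$ and $F(\bar q)'=-2|\bar q'|^2$. This gives the monotonicity known for homogeneous flows [9]:
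$$
R(\bar q)'=-2\,|\bar q'+R(\bar q)\bar q|^2/|\bar q|^2\le0 .
$$
If $R(\bar q)$ is constant, then $\bar q'=-R(\bar q)\bar q$. By (31), the constant is $\hat\gamma$ when $\bar\zeta\ne0$, and it belongs to $\Sigma$ otherwise.

Suppose that the bounded sequence $R(q(k))$ does not converge. Choose $\nu_0\notin\Sigma\cup\{\hat\gamma\}$ strictly between its lower and upper limits. Then $R(q(k))\le\nu_0<R(q(k+1))$ for infinitely many $k$. A limit along these indices satisfies $R(\bar q(0))\le\nu_0\le R(\bar q(1))$. Thus $R(\bar q)\equiv\nu_0$, a contradiction.

Hence $R(q(k))$ has a limit $\hat\nu$. Every $\bar q$ has $R(\bar q)\equiv\hat\nu$, so $\hat\nu\in\Sigma\cup\{\hat\gamma\}$ and $|q(k+1)|/|q(k)|\to e^{-\hat\nu}$. Therefore $|q|=e^{-(\hat\nu+o(1))\tau}$. Since $|q|\ge\zeta$, also $\hat\nu\le\hat\gamma$.

*The exponent.* If $\hat\nu<\hat\gamma$ for some $\hat\gamma<\gamma$, then $\hat\nu\in\Sigma$ and $\|p\|=e^{-(\hat\nu+o(1))\tau}$. In that case set $\nu:=\hat\nu$. Otherwise $\|p\|\le e^{-(\hat\gamma+o(1))\tau}$ for every $\hat\gamma<\gamma$; set $\nu:=\gamma$. In both cases, (30) and (29) give
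$$
d=e^{-(\nu+o(1))\tau},\qquad 1/t\asymp S=e^{-(\min\{2\nu,\gamma\}+o(1))\tau}.
$$
Thus $\alpha=\nu/\min\{2\nu,\gamma\}$, which is (28). ∎

The last theorem shows that the resulting list of exponents cannot be shortened.

**Theorem 4.** The exponent (2) exists for every solution covered by Theorem 1. Over all problems and admissible initial states, its set of values is
$$
\{1/4\}\cup[1/2,1]\cup\{\infty\}.
$$
Moreover, $\alpha=1/4$ if and only if $W\ne\emptyset$, and $\alpha=\infty$ if and only if $d$ decays exponentially. Each finite value is attained on an open set of initial states of a quadratic program with $n,m\le2$.

*Proof:* By Theorems 1–3, only attainment remains. Take all gains and performance functions equal to one, and initial states near $\mathcal K$.

For $f=x^2/2$, $g=x$, and $\lambda(0)>0$, Theorem 2 gives $\alpha=1/4$. For $f=x^2/2$, $g=x-1$, and $\lambda(0)=0$, the multiplier stays zero and $\dot x=-Kx$ with $K\ge1$. Thus $\alpha=\infty$.

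For $\nu\in[1/2,1]$, take
$$
f=\tfrac12(x_1-\nu)^2+\tfrac12x_2^2,\qquad g_1=x_1,\qquad g_2=x_2-1 .
$$
Here $x^\star=0$, $\lambda^\star=(\nu,0)$, and $\gamma_2=1$. Set $\eta:=\lambda_1-\nu$ and $\beta:=-x_1/\eta$. Start with $\lambda_2>0$, $0<\eta<1$, and $1<\beta<2$. The performance functions are constant, so $V$ is nonincreasing. A start close enough to $\mathcal K$ therefore gives $\omega<1/8$ at all times. While $\eta>0$ and $1\le\beta\le2$,
$$
\dot\eta=-\omega\lambda_1\beta\eta,\qquad \dot\beta=K_{11}(1-\beta)+\omega\lambda_1\beta^2 .
$$
Since $K_{11}\ge1$ and $\lambda_1\le2$, the derivative $\dot\beta$ is positive at $\beta=1$ and negative at $\beta=2$. Thus $\eta>0$ and $1<\beta<2$ persist, and $\omega\to0$ gives $\beta\to1$.

Consequently $s_1=\beta\eta=e^{-(\nu+o(1))\tau}$, while $\lambda_2\asymp e^{-\tau}$. By (29), $d=e^{-(\nu+o(1))\tau}$ and $t=e^{(1+o(1))\tau}$. Hence $\alpha=\nu$. ∎

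**Remark 3.** If $\alpha<1$, then $S=o(d)$, and (9), (11), and (12) give $\|x-x^\star\|\asymp d$. These exponents therefore describe the primal error as well. The interval $[1/2,1]$ arises because all multipliers share the damping factor $\omega$. An inactive constraint can determine the growth of $\tau$ while an active one determines the error.

## VII. Examples

Both examples are evaluated analytically.

### A. A hard-margin separator

Let $f(x)=\|x\|^2/2$ and $g_i(x)=a_i^\top x$, with all initial multipliers positive. Slater's condition says that the vectors $a_i$ lie in an open half-space through the origin. All constraints are weakly active, so Theorem 2 applies with $H=I_n$ and $P=\emptyset$.

The vector $-w$ is the hard-margin separator of the points $a_i$, and $\kappa^{-1/2}$ is its margin. Thus $-x(t)/\|x(t)\|$ converges to the maximum-margin direction, for all gains and performance functions. Gradient descent on separable logistic regression selects the same direction as its iterates diverge [10]. Here it is selected as the state converges to zero.

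### B. The original benchmark

The example in [1, Sec. VII-A] has
$$
f=\tfrac12\big((x_1-2)^2+x_2^2\big)+\tfrac14\big((x_1-1)^4+x_2^4\big)+\tfrac1{40}(x_1+x_2-1)^4,
$$
$$
g_1=x_1^2+x_2^2-1,\qquad g_2=(x_1-1.1)^2+(x_2-.8)^2-.83^2,
$$
with $x(0)=(1.5,-.6)$, $k_1=1$, and $\rho_S(\infty)=.001$. Its KKT pair is $x^\star=(1,0)$, $\lambda^\star=(.5,0)$. Both constraints are violated initially, so $P=\{1\}$, $N=\{2\}$, and $\gamma=.0389$. Since $H=2I_2$ and $A=(2\ \ 0)$, (27) gives $\Sigma=\{1\}$. By Theorem 3, $\alpha=1$.

The leading constant can also be found. Since $d^2=o(1/t)$ and $S\asymp1/t$, one has $S=(\gamma^2+o(1))\lambda_2$. Hence $\frac d{dt}(1/\lambda_2)\to b\gamma^3$, with $b=2\times10^6$. Also $r_2=2x_2-1.6\lambda_2+O(d^2)$, while $r_2=O(t^{-3/2})$ by (9). Therefore
$$
\lim_{t\to\infty}t\,x_2(t)=\frac{.8}{b\gamma^3}\approx6.8\times10^{-3}.
$$
Both runs of that example converge only algebraically, although the problem has a unique multiplier and satisfies strict complementarity.

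## VIII. Conclusion

Below the limits of its performance functions, the algorithm of [1] converges with exponent $1/4$, with an exponent in $[1/2,1]$, or exponentially. The constraints engaged during the transient decide the support of the limiting multiplier, whether the slowest rate occurs, and the direction of approach in that case. Two selection questions remain open: which initial states give fast solutions when only strongly active constraints are engaged, and which value of $\nu$ a given solution takes in (28).
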